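# Differentiating the Implicit Bias of Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, gradient descent has no finite limit, but its direction converges to a maximum-margin classifier. Hypergradient methods differentiate such training runs, although the existing guarantees for unrolled differentiation require the iterates to converge. We determine what these derivatives converge to. For logistic regression with any separable data, initialization and constant step size, the Jacobian after $t$ steps, divided by $\log t$, has an explicit limit. For every $C^1$ parametrization of the data, this limit is the Jacobian of the hard-margin solution at almost every parameter, and exceptions do occur. We also compute the bias of truncation. When the limit has a component outside the span of the support vectors, dropping the first $T$ steps is consistent exactly when $\log T/\log t\to0$. In the same case, implicit differentiation is consistent for only one asymptotic choice of damping. The convergence and truncation results extend to homogeneous networks at smooth nondegenerate limits, which need not be isolated.

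## 1 Introduction

Hyperparameter optimization [16], dataset distillation [23] and data poisoning [18] have a common structure. An outer variable $u$ determines a training problem, and gradient descent is run on that problem. The variable $u$ is then updated by differentiating a validation criterion through the run. For binary classification, the inner loss and iteration are

$$
L(w,u)=\sum_{i=1}^n\ell(f_i(w,u)),\qquad w_{t+1}(u)=w_t(u)-\eta\nabla L(w_t(u),u). \tag{1}
$$

Here $\ell(a)=\log(1+e^{-a})$, and $f_i$ is the output of the model on example $i$ multiplied by its label. Computing the Jacobian $Dw_t(u)$ by the chain rule is called *unrolling*.

The usual justification is that $w_t$ tends to a minimizer, and $Dw_t$ to the derivative given by the implicit function theorem. This argument is unavailable for a linear model $f_i=\langle z_i(u),w\rangle$ that can separate its training set. The loss has no minimizer, the iterates diverge, and the Hessian tends to zero. The outcome of training is instead described by its *implicit bias* [21]:

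$$
\frac{w_t(u)}{\log t}\to w^\star(u):=\arg\min\Big\{\tfrac12\|w\|^2:\ \langle z_i(u),w\rangle\ge1\ \text{for all }i\Big\}. \tag{2}
$$

We ask whether (2) can be differentiated:

$$
\text{does}\quad \frac{Dw_t(u)}{\log t}\to Dw^\star(u)\quad\text{hold?} \tag{3}
$$

If it does, the unrolled gradient of any $C^1$ criterion of the classifier $w_t/\|w_t\|$ converges to the gradient of that criterion at the maximum-margin classifier. To our knowledge, this question has been open even for logistic regression on generic data.

### 1.1 Contributions

(i) We prove that the limit in (3) exists for every separable dataset and every constant step size, and we give a linear system that determines it (Theorem 4).

(ii) We show that the limit equals $Dw^\star$ almost everywhere, for any $C^1$ parametrization. On generic data the error is $O(1/\log t)$ (Theorem 5). Examples show that neither the exceptional set nor this rate can be improved away.

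(iii) We find the asymptotic bias of every truncation schedule. We also characterize when truncation and damped implicit differentiation are consistent (Theorem 6, Corollary 7 and Theorem 8).

(iv) We extend the convergence and truncation results to homogeneous networks, under a nondegeneracy condition that allows continuous symmetries (Theorem 9).

### 1.2 Related Work

**Convergence of Unrolling:** Derivatives of contractive iterations are well understood [9, 10], including nonsmooth iterations, for which correctness holds almost everywhere [5]. Further results cover the Sinkhorn algorithm [19], overparameterized quadratics [22], and gradient flows that converge to Morse–Bott critical sets [1]. In all of these settings the iterates have a finite limit, possibly up to an invariance.

**Implicit Bias:** Soudry et al. [21] proved (2) for small step sizes. For degenerate data they expanded $w_t$ in iterated logarithms, using nested margin problems and leaving a bounded remainder. We use the first two levels of their construction. Large step sizes are treated in [24, 25], the dual view of gradient descent in [12], and homogeneous networks in [11, 15]. These works study the iterates and not their derivatives.

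**Sensitivity of Margin Problems:** Differentiating the optimality conditions of a support vector machine is standard [4, 14]. Fiacco [8] showed that derivatives of *exact minimizers* of penalized problems converge at regular solutions. Multipliers of maximal entropy appear in the study of exponential penalties [7].

**Truncation and Implicit Differentiation:** For strongly convex problems, the bias of truncation decays geometrically in the number of retained steps [20]. For contractions, Mehmood, Knoll and Ochs [17] show that a late start also reduces transient error. They split the derivative error, from an arbitrary starting index, into a propagated initial error and a forcing term caused by the iterates. Lemma 3 uses this decomposition with two vanishing rates in place of a contraction factor. Damped implicit differentiation underlies influence functions [13], and Bae et al. [2] relate the damping to the length of training.

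### 1.3 Notation

The parameter $u$ ranges over an open set $U\subset\mathbb R^p$, and $w\in\mathbb R^d$. The step size $\eta>0$ and the $C^1$ initialization $w_0(u)$ are arbitrary. We write $\nabla$ for gradients in $w$ and $D$ for total derivatives in $u$. A dot denotes the partial derivative in a fixed direction $\dot u$. We abbreviate $s=s_t=\log t$. For symmetric $H$ and $x>0$, we set $x^H=\exp(H\log x)$. Constants may depend on the problem, on $u$ and on $\dot u$, but never on $t$ or on the truncation index $T$.

## 2 Preliminaries

A finite family $(z_i)$ is *separable* if some $w$ satisfies $\langle z_i,w\rangle>0$ for all $i$. Sections 2–4 concern the following setting.

**Assumption 1.** The model is $f_i(w,u)=\langle z_i(u),w\rangle$, where the maps $z_i$ are $C^1$ and $(z_i(u))$ is separable for every $u\in U$.

### 2.1 Multipliers Selected by Gradient Descent

Consider any separable family $(z_i)$, with hard-margin solution $x^\star$ defined as in (2). Its *margin set* is $B=\{i:\langle z_i,x^\star\rangle=1\}$. A *multiplier* is a vector $\lambda\ge0$ supported in $B$ such that $x^\star=\sum_i\lambda_iz_i$. Multipliers exist by the KKT conditions. The *support set* $A\subset B$ is the union of their supports. By convexity, some multiplier $\bar\lambda$ has support exactly $A$.

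Let $S=\operatorname{span}\{z_i:i\in A\}$. We write $\Pi$ and $\Pi^\perp$ for the orthogonal projections onto $S$ and $S^\perp$, and set $z_i^\perp=\Pi^\perp z_i$. Given weights $c_i>0$, the function

$$
E(r)=\sum_{i\in A}c_ie^{-\langle z_i,r\rangle}+\langle x^\star,r\rangle=\sum_{i\in A}\big(c_ie^{-\langle z_i,r\rangle}+\bar\lambda_i\langle z_i,r\rangle\big)
$$

is strictly convex and coercive on $S$. Let $r^\star\in S$ be its minimizer. The *entropic multiplier* has entries $c_ie^{-\langle z_i,r^\star\rangle}$ for $i\in A$ and zero otherwise. It is a multiplier because $\nabla E(r^\star)=0$.

The first lemma shows that gradient descent selects this multiplier, even under perturbations that vanish arbitrarily slowly.

**Lemma 1.** *Let $\tau_t\uparrow\infty$ with $h_t:=\log(\tau_{t+1}/\tau_t)\to0$. Given a sequence $(x_t)$, put $q_{i,t}=c_i\tau_te^{-\langle z_i,x_t\rangle}$. Suppose that $h_t\|q_t\|_1\to0$ and*

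$$
x_{t+1}-x_t=h_t\Big(\sum_iq_{i,t}z_i+o(1+\|q_t\|_1)\Big).
$$

*Then $q_t$ converges to the entropic multiplier. Moreover, $x_t/\log\tau_t\to x^\star$ and $\Pi x_t-x^\star\log\tau_t\to r^\star$.*

*Proof.* See Appendix A.1.

From now on $A,B,S,r^\star$ refer to the data $(z_i(u))$ with weights $c_i=1$, and $\alpha$ is their entropic multiplier. The projected family $(z_i^\perp)_{i\in B\setminus A}$ is again separable, as shown in Appendix A.2. Let $\beta$ be its entropic multiplier for the weights $e^{-\langle z_i,r^\star\rangle}$, extended by zero to the other indices. If $A=B$, then $\beta=0$.

Write $g_{i,t}=-\ell'(f_i(w_t,u))\in(0,1)$ for the weight of example $i$ in the gradient.

**Lemma 2.** *Under Assumption 1, $w_t/\log t\to w^\star$ and $\Pi w_t-w^\star\log(\eta t)\to r^\star$. Furthermore, for some $\delta>0$,*

$$
\eta t\,g_{i,t}\to\alpha_i\quad(\text{all }i),\qquad \eta t\log t\;g_{i,t}\to\beta_i\quad(i\notin A),\qquad g_{i,t}=O(t^{-1-\delta})\quad(i\notin B).
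$$

*Proof.* See Appendix A.2.

### 2.2 Unrolling on Two Time Scales

Differentiating (1) shows that $v_t=Dw_t\,\dot u$ satisfies

$$
v_{t+1}=v_t-\eta\sum_ig_{i,t}(1-g_{i,t})\big(\langle\nabla f_i,v_t\rangle+\dot f_i\big)\nabla f_i+\eta\sum_ig_{i,t}\big(\nabla^2f_i\,v_t+\nabla\dot f_i\big), \tag{4}
$$

where all functions are evaluated at $(w_t,u)$. The *truncated Jacobian* $D_{[T]}w_t$ is obtained by running (4) from $v_T=0$. Reverse mode returns the same matrix when its backward sweep stops at step $T$.

After rescaling, (4) relaxes at rate $1/t$ in some directions and at rate $1/(t\log t)$ in others. The next lemma treats such systems, in the manner of two-time-scale stochastic approximation [6].

**Lemma 3.** *Let $H\succ0$ and $M\succeq0$ be symmetric operators on two Euclidean spaces, let $C$ be a linear map from the first to the second, and let $\varepsilon_t\downarrow0$. Assume that $M\succ0$ or that $\sum_t\varepsilon_t/(t\log t)<\infty$. Then there are $T_0$ and $\omega_T\to0$ with the following property. Suppose that $T\ge T_0$ and that, for $t\ge T$,*

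$$
a_{t+1}=a_t-\frac{Ha_t+\xi_t}{t},\qquad b_{t+1}=b_t-\frac{Mb_t+Ca_t+\xi'_t}{t\log t}, \tag{5}
$$

*with $\|\xi_t\|,\|\xi'_t\|\le\varepsilon_t(1+\|a_t\|+\|b_t\|)$. Then, for all $t\ge T$,*

$$
\Big\|a_t-\Big(\frac Tt\Big)^{H}a_T\Big\|+\Big\|b_t-\Big(\frac{\log T}{\log t}\Big)^{M}b_T\Big\|\le\omega_T(1+\|a_T\|+\|b_T\|). \tag{6}
$$

*In particular, $a_t\to0$ and $b_t$ converges to a point of $\ker M$.*

*Proof.* See Appendix A.3.

## 3 The Limit of Unrolling

### 3.1 Existence of the Limit

Let $\rho_i(V)=\langle z_i,V\rangle+\langle\dot z_i,w^\star\rangle$. This is the first-order change of the $i$-th margin when $w^\star$ moves with velocity $V$. Consider the system

$$
\sum_{i\in A}\alpha_i\rho_i(V)z_i=0,\qquad \Pi^\perp V+\sum_{i\notin A}\beta_i\rho_i(V)z_i^\perp=\Pi^\perp\sum_{i\in A}\alpha_i\dot z_i. \tag{7}
$$

It is block triangular on $S\oplus S^\perp$, with positive definite diagonal blocks

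$$
H=\sum_{i\in A}\alpha_iz_iz_i^\top\quad\text{on }S,\qquad M=I+\sum_{i\notin A}\beta_iz_i^\perp(z_i^\perp)^\top\quad\text{on }S^\perp. \tag{8}
$$

It therefore has a unique solution, which is linear in $\dot u$. We denote it by $V=J(u)\dot u$.

**Theorem 4 (Convergence of the Unrolled Jacobian).** *Under Assumption 1, for every $u\in U$,*

$$
\frac{Dw_t(u)}{\log t}\to J(u).
$$

*The same holds for $D_{[T]}w_t$ with $T$ fixed. The limit depends neither on the step size nor on the initialization.*

*Proof.* See Appendix A.4.

### 3.2 Correctness of the Limit

Call $u$ *regular* if $A=B$ and the vectors $(z_i)_{i\in A}$ are linearly independent. Almost every separable dataset is regular [21]. A parametrized family, however, may contain no regular dataset, for instance when its examples are repeated. The first part of the next theorem covers such families too.

**Theorem 5 (Differentiation of the Implicit Bias).** *Let Assumption 1 hold.*

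*(i) For Lebesgue-almost every $u\in U$, the map $w^\star$ is differentiable at $u$ and $J(u)=Dw^\star(u)$.*

*(ii) If $u$ is regular, then $w^\star$ is $C^1$ near $u$ and*

$$
\Big\|\frac{Dw_t(u)}{\log t}-Dw^\star(u)\Big\|=O\Big(\frac1{\log t}\Big).
$$

*This rate is attained already for $n=d=1$.*

*Proof.* See Appendix A.5.

System (7) also tells us what happens on the exceptional set.

**Example 1 (A spurious derivative).** Let $z_1=(1,0)$ and $z_2=(1,u)$. Then $w^\star(u)=(1,0)$ for every $u$. At $u=0$ we have $\alpha=(\frac12,\frac12)$, and (7) gives $J(0)=(0,\frac12)$. Thus (3) can fail even when $w^\star$ is constant.

**Example 2 (A kink).** Let $z_1=(1,0)$ and $z_2=(1+u,1)$, so that $w^\star(u)=(1,\max\{-u,0\})$. At $u=0$ we have $A=\{1\}$, $B=\{1,2\}$ and $\beta_2=1$. Hence $J(0)=(0,-\frac12)$, the average of the two one-sided derivatives. The second point has a vanishing share of the gradient, yet it determines the limit.

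### 3.3 Interpretation

At a regular parameter, the two equations in (7) describe different effects. The first keeps the support vectors on the margin. The curvature of the loss enforces it, and it is restored once $t$ has grown by a large constant factor.

The second reduces to $\Pi^\perp V=\Pi^\perp\sum_i\alpha_i\dot z_i$ and records the rotation of the span of the support vectors. These vectors supply no curvature along $S^\perp$, so this component is simply accumulated during training. Step $j$ contributes in proportion to $1/j$. The early steps therefore carry a large part of the total.

## 4 Truncation and Implicit Differentiation

Truncation and implicit differentiation both avoid storing the full trajectory. We now determine when they have the same limit as full unrolling.

### 4.1 The Bias of Truncation

**Theorem 6 (Truncated Unrolling).** *Under Assumption 1, for every $u\in U$,*

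$$
\lim_{T\to\infty}\ \sup_{t\ge T}\ \Big\|\frac{D_{[T]}w_t}{\log t}-\Big[I-\Big(\frac Tt\Big)^{H}\Pi-\Big(\frac{\log T}{\log t}\Big)^{M}\Pi^\perp\Big]J\Big\|=0. \tag{9}
$$

**Corollary 7.** *Let $1\le T(t)\le t$. If $\Pi^\perp J\ne0$, then*

$$
\frac{D_{[T(t)]}w_t}{\log t}\to J\quad\Longleftrightarrow\quad\frac{\log T(t)}{\log t}\to0.
$$

*If $\Pi^\perp J=0$ and $J\ne0$, the necessary and sufficient condition is $T(t)/t\to0$.*

*Proof.* Both statements are proved in Appendix A.4.

**Remark 1.** (i) The case $\Pi^\perp J\ne0$ is typical of overparameterization. It holds at every regular dataset with $n<d$ when $u$ is the data itself.

(ii) At a regular parameter we have $M=I$. The choice $T=\lfloor t^c\rfloor$ with $0<c<1$ then gives the limit $\Pi J+(1-c)\Pi^\perp J$. Dropping only the first $\sqrt t$ steps loses half of the second component. For contractions, by contrast, every window whose length tends to infinity is consistent [17].

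### 4.2 Choosing the Damping

Implicit differentiation with damping $\lambda_t\ge0$ uses only the last iterate. It returns

$$
X_t=-\big(\nabla^2L(w_t,u)+\lambda_tI\big)^{-1}\partial_u\nabla L(w_t,u),
$$

where we allow $\lambda_t=0$ if the Hessian is invertible.

**Theorem 8 (Damped Implicit Differentiation).** *Let Assumption 1 hold and let $u\in U$. If $\lambda_t\,\eta t\log t\to1$, then $X_t/\log t\to J$. If $\Pi^\perp J\ne0$, this condition is also necessary. It is satisfied by*

$$
\lambda_t=\frac{\|\nabla L(w_t,u)\|}{\|w_t\|}. \tag{10}
$$

*Proof.* See Appendix A.6.

**Remark 2.** Rule (10) requires no tuning and no stored iterates. The value $1/(\eta t)$, which arises from treating the Hessian as constant during training [2], is too large here by a factor $\log t$.

## 5 Homogeneous Networks

We now replace Assumption 1 by homogeneity of some degree $k\ge1$: $f_i(cw,u)=c^kf_i(w,u)$ for all $c>0$. The margin problem is

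$$
\min_w\ \tfrac12\|w\|^2\quad\text{subject to}\quad f_i(w,u)\ge1\ \text{ for all }i. \tag{11}
$$

### 5.1 Convergence at Nondegenerate Limits

Fix $u$, and let $w^\star$ be a KKT point of (11) with active set $A$ and multiplier $\alpha$. Put $z_i=\nabla f_i(w^\star,u)$, so that $w^\star=\sum_{i\in A}\alpha_iz_i$. Define $S$, $\Pi$ and $\Pi^\perp$ from $(z_i)_{i\in A}$ as before, and set

$$
K=I-\sum_{i\in A}\alpha_i\nabla^2f_i(w^\star,u),\qquad H=\frac1k\sum_{i\in A}\alpha_iz_iz_i^\top\Big|_S,\qquad M=\frac1k\,\Pi^\perp K\big|_{S^\perp}. \tag{12}
$$

Let $N=\ker M$ and $m=\dim N$. The KKT equations with active set $A$ are $F=0$, where

$$
F(w,\lambda,u')=\Big(\sum_{i\in A}\lambda_i\nabla f_i(w,u')-w,\ \ \big(f_i(w,u')-1\big)_{i\in A}\Big).
$$

**Assumption 2.** The $f_i$ are $C^2$ near each $(w_t,u)$ and $C^3$ near $(w^\star,u)$, and the following hold.

(i) $L(w_t,u)\to0$ and $w_t/\|w_t\|\to w^\star/\|w^\star\|$.

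(ii) The vectors $(z_i)_{i\in A}$ are linearly independent, $\alpha_i>0$ for $i\in A$, and $M\succeq0$.

(iii) There is a $C^1$ family $(W,\Lambda)(\theta,u')$ of zeros of $F(\cdot,\cdot,u')$, defined near $(0,u)\in\mathbb R^m\times U$, such that $(W,\Lambda)(0,u)=(w^\star,\alpha)$ and $\partial_\theta W(0,u)$ is injective.

**Remark 3.** Part (i) is the kind of conclusion that implicit bias theorems provide [11, 15], and it involves no derivative in $u$. Part (iii) is a Morse–Bott condition, in the spirit of [1]. It says that every flat direction comes from an actual family of solutions. If $M\succ0$, it follows from the implicit function theorem.

**Example 3.** Consider the two-layer network $f_i((P,a),u)=\langle a,Px_i(u)\rangle$ with smooth $x_i$. Suppose that the data $(x_i(u))$ are regular, with hard-margin solution $x^\star$, and put $\bar x=x^\star/\|x^\star\|$. The KKT points form the sphere $\{P=a\bar x^\top,\ \|a\|^2=\|x^\star\|\}$. The quadratic form of $K$ is $\|\Delta P-\Delta a\,\bar x^\top\|_F^2$, and its zero set in $S^\perp$ is the tangent space of this sphere. Parts (ii) and (iii) thus hold at every KKT point and for every width.

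**Theorem 9 (Unrolling Homogeneous Networks).** *Let Assumption 2 hold.*

*(i) The limit $J=\lim_t Dw_t(u)/(\log t)^{1/k}$ exists, and $J-\partial_uW(0,u)$ has range in $N$.*

*(ii) Formula (9) holds with the operators (12), when $D_{[T]}w_t$ is divided by $(\log t)^{1/k}$ in place of $\log t$.*

*(iii) Let $\psi(w,u')$ be $k$-homogeneous in $w$ and $C^1$ near $(w^\star,u)$, such as the output at a test point. If $\psi^\star(u'):=\psi(W(\theta,u'),u')$ does not depend on $\theta$, then*

$$
\frac{D[\psi(w_t(u),u)]}{\log t}\to D\psi^\star(u).
$$

*Proof.* See Appendix A.7.

### 5.2 Limitations

All of our results are pointwise in $u$ and concern full-batch gradient descent with a constant step size. They give no explicit bound on the time needed to reach the asymptotic regime. Unlike the results for logistic regression, Theorem 9 is conditional on directional convergence and nondegeneracy. It does not cover ReLU networks whose limit lies at a kink on a training example.

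## 6 Conclusion

For separable logistic regression, the rescaled unrolled Jacobian always converges, and almost everywhere its limit is the derivative of the maximum-margin classifier. The same holds for the predictions of homogeneous networks under the conditions of Theorem 9. Part of this derivative is accumulated evenly over logarithmic time, so it is biased by any truncation that removes polynomially many early steps. For logistic regression, implicit differentiation with the damping (10) recovers the full limit from the last iterate.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Let $\alpha$ be the entropic multiplier, and put

$$
Q_t=\|q_t\|_1,\qquad \mathcal D(q)=\sum_iq_i-\tfrac12\Big\|\sum_iq_iz_i\Big\|^2,\qquad \mathcal D^\star=\tfrac12\|x^\star\|^2 .
$$

The identity

$$
\mathcal D^\star-\mathcal D(q)=\tfrac12\Big\|\sum_iq_iz_i-x^\star\Big\|^2+\sum_iq_i\big(\langle z_i,x^\star\rangle-1\big)
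$$

shows that the maximizers of the concave function $\mathcal D$ over $q\ge0$ are exactly the multipliers. As in [12], the iteration is a multiplicative ascent on a dual objective:

$$
\begin{aligned}
\log q_{i,t+1}-\log q_{i,t}&=h_t\big(\partial_i\mathcal D(q_t)+o(1+Q_t)\big),\\
q_{i,t+1}-q_{i,t}&=h_tq_{i,t}\big(\partial_i\mathcal D(q_t)+o(1+Q_t)\big).
\end{aligned} \tag{13}
$$

The second line follows from the first because $h_t(1+Q_t)\to0$.

*Boundedness.* Taking the inner product with $x^\star$ gives $\|\sum_iq_{i,t}z_i\|\ge Q_t/\|x^\star\|$. Summing (13) over $i$ therefore yields

$$
Q_{t+1}-Q_t\le h_tQ_t\big(1-Q_t/\|x^\star\|^2+o(1+Q_t)\big).
$$

For large $t$, the sequence $Q_t$ thus decreases whenever it exceeds a fixed constant. Since $Q_{t+1}/Q_t\to1$, it is bounded. The error terms in (13) are consequently $o(1)$.

*Approach to the maximum.* The sequence $\mathcal K_t=\sum_i(q_{i,t}-\alpha_i\log q_{i,t})$ is bounded below. By (13) and concavity,

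$$
\mathcal K_{t+1}-\mathcal K_t=h_t\big(\langle\nabla\mathcal D(q_t),q_t-\alpha\rangle+o(1)\big)\le h_t\big(\mathcal D(q_t)-\mathcal D^\star+o(1)\big).
$$

Since $\sum_th_t=\infty$, we obtain $\limsup_t\mathcal D(q_t)=\mathcal D^\star$.

*Convergence of the dual objective.* We use a standard argument from stochastic approximation [3]. By (13),

$$
\mathcal D(q_{t+1})-\mathcal D(q_t)=h_t(\Psi(q_t)+o(1)),\qquad\Psi(q):=\sum_iq_i(\partial_i\mathcal D(q))^2 .
$$

If $q\ge0$ and $\Psi(q)=0$, then $q$ maximizes $\mathcal D$ on the coordinate subspace given by its support. Hence $\mathcal D$ takes finitely many values at such points. For all small $\epsilon>0$, none of these values lies in $I_\epsilon=[\mathcal D^\star-2\epsilon,\mathcal D^\star-\epsilon]$. By compactness, $\Psi(q_t)$ is bounded away from zero at the times when $\mathcal D(q_t)\in I_\epsilon$.

For large $t$, it follows that $\mathcal D(q_t)$ increases whenever it lies in $I_\epsilon$, and changes by less than $\epsilon$ per step. It exceeds $\mathcal D^\star-\epsilon$ infinitely often, so it eventually stays above $\mathcal D^\star-2\epsilon$. Thus $\mathcal D(q_t)\to\mathcal D^\star$.

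*Identification of the limit.* Every limit point of $q_t$ is now a multiplier. Hence $q_{i,t}\to0$ for $i\notin A$, and $\sum_iq_{i,t}z_i\to x^\star$. Summing the recursion gives $x_t/\log\tau_t\to x^\star$.

Put $r_t=\Pi x_t-x^\star\log\tau_t\in S$. For $i\in A$ we have $q_{i,t}=c_ie^{-\langle z_i,r_t\rangle}$, so $\nabla E(r_t)\to0$. The gradient of a convex function with a unique minimizer is bounded away from zero outside every neighborhood of that minimizer. Therefore $r_t\to r^\star$ and $q_t\to\alpha$. ∎

### A.2 Proof of Lemma 2

*The loss tends to zero.* We recall the argument of [24]. Let $R=\max_i\|z_i\|$ and $G_t=\sum_ig_{i,t}\le n$. Then

$$
\|\nabla L(w_t)\|^2\le nR^2G_t,\qquad\langle\nabla L(w_t),w^\star\rangle\le-G_t.
$$

For $b>0$ and $\bar w=(b+\eta nR^2/2)w^\star$, these bounds and convexity give

$$
\|w_{t+1}-\bar w\|^2\le\|w_t-\bar w\|^2+2\eta\big(L(bw^\star)-L(w_t)\big).
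$$

Hence $\liminf_tL(w_t)\le L(bw^\star)$ for every $b$, and so $\liminf_tL(w_t)=0$.

Next, $\ell''\le|\ell'|\le\ell$, which implies $\ell(a')\le e^{|a'-a|}\ell(a)$. If $\eta R^2L(w_t)\le\frac12$, every margin changes by at most $\frac12$ during step $t$. The Hessian along that step then has norm at most $e^{1/2}R^2L(w_t)\le1/\eta$, so the loss does not increase. Therefore $L(w_t)\to0$.

*First level.* All margins tend to infinity, so $g_{i,t}=(1+o(1))e^{-\langle z_i,w_t\rangle}$. Take $x_t=w_t$, $\tau_t=\eta t$ and $c_i=1$ in Lemma 1. Its hypotheses hold because $\eta g_{i,t}=(1+o(1))h_tq_{i,t}$ and $g_{i,t}\to0$. This proves both statements about $w_t$, and also $\eta tg_{i,t}\to\alpha_i$. For $i\notin B$, the limit $\langle z_i,w_t\rangle/\log t\to\langle z_i,w^\star\rangle>1$ gives $g_{i,t}=O(t^{-1-\delta})$.

*Second level.* Suppose $B\ne A$. If $(z_i^\perp)_{i\in B\setminus A}$ were not separable, its convex hull would contain the origin. There would then be a nonzero $\mu\ge0$ and some $\nu$ with $\sum_{B\setminus A}\mu_iz_i=\sum_A\nu_iz_i$. For small $\epsilon>0$, the vector $\alpha+\epsilon(\mu-\nu)$ would be a multiplier whose support is not contained in $A$, which is impossible.

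Put $x_t=\Pi^\perp w_t$ and $c_i=e^{-\langle z_i,r^\star\rangle}$. By the first level,

$$
\eta g_{i,t}=\frac{1+o(1)}t\,c_ie^{-\langle z_i^\perp,x_t\rangle}\quad(i\in B\setminus A),\qquad x_{t+1}-x_t=\sum_{i\in B\setminus A}\eta g_{i,t}z_i^\perp+O(t^{-1-\delta}).
$$

Lemma 1 therefore applies to the projected family with $\tau_t=\log t$, for which $h_t\sim1/(t\log t)$. It gives $\eta t\log t\,g_{i,t}\to\beta_i$ for $i\in B\setminus A$. ∎

### A.3 Proof of Lemma 3

Take $T$ large enough that $\|H\|\le T$ and $\|M\|\le T\log T$. Let $\mu$ be the smallest eigenvalue of $H$, and define

$$
\Phi_{t,j}=\prod_{l=j}^{t-1}\Big(I-\frac Hl\Big),\qquad\Gamma_{t,j}=\prod_{l=j}^{t-1}\Big(I-\frac M{l\log l}\Big),\qquad\pi_{t,j}=\prod_{l=j}^{t-1}\Big(1-\frac\mu l\Big).
$$

Then $\|\Phi_{t,j}\|\le\pi_{t,j}$ and $\|\Gamma_{t,j}\|\le1$. Telescoping in either index gives

$$
\sum_{j=T}^{t-1}\frac{\pi_{t,j+1}}j\le\frac1\mu,\qquad\sum_{t\ge j}\frac{\pi_{t,j}}t\le\frac1\mu. \tag{14}
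$$

Fix a horizon $t_1$, and let $Y=\max_{T\le t\le t_1}(1+\|a_t\|+\|b_t\|)$. For $t\le t_1$, write $a_t=\Phi_{t,T}a_T+\tilde a_t$. Then $\|\tilde a_t\|\le Y\sum_{j=T}^{t-1}\pi_{t,j+1}\varepsilon_j/j$. By (14),

$$
\|\tilde a_t\|\le\frac{Y\varepsilon_T}\mu,\qquad\sum_{t=T}^{t_1}\frac{\|\tilde a_t\|}{t\log t}\le\frac Y\mu\sum_{j\ge T}\frac{\varepsilon_j}{j\log j}.
$$

For the second component,

$$
b_t-\Gamma_{t,T}b_T=-\sum_{j=T}^{t-1}\frac{\Gamma_{t,j+1}}{j\log j}\big(C\Phi_{j,T}a_T+C\tilde a_j+\xi'_j\big).
$$

By (14), the terms containing $a_T$ contribute at most $\|C\|Y/(\mu\log T)$. The remaining terms contribute at most $(1+\|C\|/\mu)Y\chi_T$, where $\chi_T\to0$ is chosen as follows.

- In the summable case, $\chi_T=\sum_{j\ge T}\varepsilon_j/(j\log j)$.
- If $M\succeq\mu'I$ with $\mu'>0$, telescoping gives $\sum_j\|\Gamma_{t,j+1}\|/(j\log j)\le1/\mu'$, and we take $\chi_T=\varepsilon_T/\mu'$.

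Altogether,

$$
\|a_t-\Phi_{t,T}a_T\|+\|b_t-\Gamma_{t,T}b_T\|\le\omega'_TY,
$$

where $\omega'_T\to0$ depends neither on $t_1$ nor on the solution. Once $\omega'_T\le\frac12$, this implies $Y\le2(1+\|a_T\|+\|b_T\|)$.

The factors of $\Phi$ and $\Gamma$ differ by $O(l^{-2})$ from $(l/(l+1))^H$ and $(\log l/\log(l+1))^M$, respectively. All of these factors have norm at most one. The products therefore differ from the matrix powers in (6) by $O(1/T)$, which proves (6).

By (6), every solution is bounded. Applying (6) again from a later time $T'$ gives

$$
\limsup_t\big(\|a_t\|+\|b_t-P_{\ker M}b_{T'}\|\big)=O(\omega_{T'}),
$$

where $P_{\ker M}$ is the orthogonal projection onto $\ker M$. Letting $T'\to\infty$ shows that $a_t\to0$ and that $(b_t)$ is Cauchy, with limit in $\ker M$. ∎

### A.4 Proofs of Theorems 4 and 6 and Corollary 7

Let $V=J\dot u$, and let $(v_t)$ be any solution of (4). Put

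$$
V_t=v_t/s,\qquad e_t=V_t-V,\qquad a_t=\Pi e_t,\qquad b_t=\Pi^\perp e_t.
$$

With $p_{i,t}=\eta tg_{i,t}(1-g_{i,t})$, equation (4) becomes

$$
V_{t+1}=\frac{s_t}{s_{t+1}}\Big[V_t-\frac1t\sum_ip_{i,t}\big(\langle z_i,V_t\rangle+\langle\dot z_i,w_t/s\rangle\big)z_i+\frac1{ts}\sum_i\eta tg_{i,t}\dot z_i\Big]. \tag{15}
$$

We have $s_t/s_{t+1}=1-(1+o(1))/(ts)$. By Lemma 2, $p_{i,t}\to\alpha_i$, and the expression in parentheses equals $\rho_i(V)+\langle z_i,e_t\rangle+o(1)$. Applying $\Pi$ and using the first equation of (7), we obtain

$$
a_{t+1}=a_t-\frac1t\big(Ha_t+o(1)(1+\|e_t\|)\big).
$$

Applying $\Pi^\perp$ removes the indices $i\in A$ from the first sum in (15). The other indices satisfy $p_{i,t}=(\beta_i+o(1))/s$. Hence

$$
b_{t+1}=b_t-\frac1{ts}\Big(\Pi^\perp V+b_t+\sum_{i\notin A}\beta_i\big(\rho_i(V)+\langle z_i,e_t\rangle\big)z_i^\perp-\Pi^\perp\sum_{i\in A}\alpha_i\dot z_i+o(1)(1+\|e_t\|)\Big).
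$$

The constant terms cancel by the second equation of (7). What remains is (5), with the operators (8) and $C=\sum_{i\notin A}\beta_iz_i^\perp z_i^\top|_S$. The $o(1)$ factors have a bound that depends on the trajectory $(w_t)$ but not on the solution $(v_t)$.

Since $M\succ0$, Lemma 3 gives $e_t\to0$ for every solution. This proves Theorem 4. The solution with $v_T=0$ has $e_T=-V$, so (6) gives (9) in the direction $\dot u$. Letting $\dot u$ run over a basis proves Theorem 6.

For Corollary 7, it suffices to consider subsequences along which $T(t)$ is constant or tends to infinity. In the first case, convergence holds by Theorem 4, and both conditions on $T$ hold too.

In the second case, (9) shows that convergence is equivalent to

$$
(T/t)^H\Pi J\to0\quad\text{and}\quad(\log T/\log t)^M\Pi^\perp J\to0,
$$

because these two matrices have orthogonal ranges. For a positive definite $P$, a nonzero $X$ and $x\in(0,1]$, we have $x^PX\to0$ if and only if $x\to0$. Finally, $\log T/\log t\to0$ implies $T/t\to0$. Both assertions follow. ∎

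### A.5 Proof of Theorem 5

We use two classical facts. Hoffman's bound states that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Stepanov's theorem states that a map $\varphi$ satisfying $\limsup_{u'\to u}\|\varphi(u')-\varphi(u)\|/\|u'-u\|<\infty$ at every $u$ is differentiable almost everywhere.

*Differentiability.* Fix $u$, and let primes denote objects at a nearby point $u'$. Put $\epsilon=\max_i\|z_i'-z_i\|$ and $\Delta=w^\star(u')-w^\star$.

The vector $w^\star/(1-\epsilon\|w^\star\|)$ is feasible at $u'$, so $\|w^\star(u')\|\le\|w^\star\|+O(\epsilon)$. Every limit point of $w^\star(u')$ as $u'\to u$ is feasible at $u$. By uniqueness, $\Delta\to0$, and hence $B'\subset B$ for $u'$ near $u$.

A multiplier $\lambda'$ at $u'$ has bounded mass $\|\lambda'\|_1=\|w^\star(u')\|^2$. Therefore $\sum_{i\in B}\lambda'_iz_i=w^\star+\Delta+O(\epsilon)$. By Hoffman's bound, some multiplier $\lambda$ at $u$ satisfies $\|\lambda'-\lambda\|=O(\|\Delta\|+\epsilon)$.

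For $i\in B$, the slack $\sigma_i=\langle z'_i,w^\star(u')\rangle-1\ge0$ equals $\langle z_i,\Delta\rangle+O(\epsilon)$. Complementary slackness gives $\sum_{i\in B}(\lambda'_i-\lambda_i)\sigma_i\le0$. Consequently,

$$
\|\Delta\|^2=\sum_{i\in B}(\lambda_i'-\lambda_i)\langle z_i,\Delta\rangle+O(\epsilon\|\Delta\|)\le O\big(\epsilon(\|\Delta\|+\epsilon)\big).
$$

Thus $\|\Delta\|=O(\epsilon)$, and $w^\star$ is differentiable almost everywhere by Stepanov's theorem.

*Part (i).* For $I\subset A\subset B$, let $U_{A,B,I}$ be the set of parameters with support set $A$ and margin set $B$ at which $(z_i)_{i\in I}$ is a basis of $S$. These finitely many sets cover $U$. They are Borel, being preimages of semialgebraic sets of data. So almost every $u$ is a point of differentiability of $w^\star$ and a Lebesgue density point of some $U_{A,B,I}$ containing it. Fix such a $u$.

If a map vanishes on $U_{A,B,I}$ near $u$ and is differentiable at $u$, its derivative at $u$ is zero. Otherwise the map would be nonzero on a small open cone with vertex $u$, contradicting density.

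Let $P(u')$ be the orthogonal projection onto $\{z_i(u'):i\in I\}^\perp$, which is $C^1$ near $u$. We apply the observation to the maps

$$
\langle z_i,w^\star\rangle-1\quad(i\in B),\qquad Pz_i\quad(i\in A),\qquad Pw^\star.
$$

Writing $V^\star=Dw^\star\dot u$, the first gives $\rho_i(V^\star)=0$ for $i\in B$. The other two give

$$
\Pi^\perp V^\star=-\dot Pw^\star=-\sum_{i\in A}\alpha_i\dot Pz_i=\Pi^\perp\sum_{i\in A}\alpha_i\dot z_i.
$$

Since $\beta$ is supported in $B$, the vector $V^\star$ solves (7). Hence $Dw^\star=J$.

*Part (ii).* Let $u$ be regular, and let $G(u')$ be the Gram matrix of $(z_i(u'))_{i\in A}$. Near $u$, the vector $\lambda(u')=G(u')^{-1}\mathbf 1$ is positive, and $\sum_{i\in A}\lambda_i(u')z_i(u')$ satisfies the KKT conditions. So $w^\star$ is $C^1$ near $u$, and $u$ is interior to $U_{A,A,A}$. The preceding argument gives $J=Dw^\star$. For $V=J\dot u$, it also gives $\rho_i(V)=0$ for $i\in A$.

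By Lemma 2, the increments of $\Pi^\perp w_t$ are summable, and $r_t:=w_t-w^\star\log t$ is bounded. Write $w_t=w_0+\sum_i\Sigma_{i,t}z_i$, where $\Sigma_{i,t}=\eta\sum_{j<t}g_{i,j}$. These sums are bounded for $i\notin A$. Linear independence then gives $\Sigma_{i,t}=\alpha_i\log t+O(1)$ for $i\in A$.

By Theorem 4, $v_t=O(\log t)$. The indices outside $A$ therefore contribute a summable term $O(t^{-1-\delta}\log t)$ to (4). Projecting (4) onto $S^\perp$ and summing, we get

$$
\Pi^\perp v_t=\sum_{i\in A}\Sigma_{i,t}\Pi^\perp\dot z_i+O(1)=\Pi^\perp V\log t+O(1).
$$

Now put $d_t=\Pi(v_t-V\log t)$. For $i\in A$ we have $\langle z_i,v_t\rangle+\langle\dot z_i,w_t\rangle=\langle z_i,d_t\rangle+\langle\dot z_i,r_t\rangle$. Hence

$$
d_{t+1}=\Big(I-\frac{H+o(1)}t\Big)d_t+O(1/t).
$$

Since $H\succ0$, the sequence $d_t$ is bounded. This proves the rate.

For sharpness, take $n=d=1$, $z_1(u)=u$ and $u=\eta=\dot u=1$. Then $V=-1$, $\alpha_1=1$ and $r_t\to0$. The last recursion reads $d_{t+1}=d_t-(d_t-2+o(1))/t$, so $d_t\to2$. ∎

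### A.6 Proof of Theorem 8

Put $\nu_t=\lambda_t\eta ts$ and $Y_t=X_t\dot u/s$. With $p_{i,t}$ as in (15), the equation defining $X_t$ becomes

$$
\sum_ip_{i,t}\big(\langle z_i,Y_t\rangle+\langle\dot z_i,w_t/s\rangle\big)z_i+\frac{\nu_t}sY_t=\frac1s\sum_i\eta tg_{i,t}\dot z_i.
$$

Apply $\Pi$ and $s\Pi^\perp$ to this equation. If $\nu_t\to1$, Lemma 2 shows that the coefficients of the two resulting equations converge to those of the invertible system (7). Hence $Y_t\to V=J\dot u$.

Conversely, suppose that $Y_t\to V$ in a direction with $\Pi^\perp V\ne0$. The equation obtained from $s\Pi^\perp$, together with (7), gives $\nu_t\Pi^\perp Y_t\to\Pi^\perp V$. Thus $\nu_t\to1$.

Finally, $\eta t\nabla L(w_t)\to-w^\star$ and $w_t/s\to w^\star$ by Lemma 2. So (10) satisfies $\nu_t\to1$. ∎

### A.7 Proof of Theorem 9

We omit the argument $u$. Let $\kappa=2-2/k$, and let $Z$ be the matrix with rows $z_i^\top$, $i\in A$.

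**Step 1: Asymptotics of the weights.** Put $R_t=\|w_t\|/\|w^\star\|$ and $G_t=\sum_{i\in A}g_{i,t}$. Assumption 2(i) gives $R_t\to\infty$ and $f_i(w_t)=R_t^k(f_i(w^\star)+o(1))$. Hence $G_t=O(e^{-R_t^k/2})$, and $g_{i,t}=o(G_t)$ for $i\notin A$. It follows that

$$
w_{t+1}-w_t=\eta R_t^{k-1}\Big(\sum_{i\in A}g_{i,t}z_i+o(G_t)\Big)\to0.
$$

Define

$$
\gamma_t=\eta R_t^{2k-2},\qquad\tau_t=\sum_{j<t}\gamma_j,\qquad x_t=Z^\top(ZZ^\top)^{-1}\big(f_i(w_t)\big)_{i\in A}.
$$

Then $\langle z_i,x_t\rangle=f_i(w_t)$ for $i\in A$. The mean value theorem gives

$$
x_{t+1}-x_t=\gamma_t\Big(\sum_{i\in A}g_{i,t}z_i+o(G_t)\Big).
$$

We have $\gamma_{t+1}/\gamma_t\to1$, and $\gamma_t\ge\eta$ for large $t$. Hence $\tau_t\to\infty$ and $\gamma_t/\tau_t\to0$. Also $\gamma_tG_t\to0$. So Lemma 1 applies to $(z_i)_{i\in A}$ with $c_i=1$.

By Euler's identity, $\langle z_i,w^\star\rangle=k$ for $i\in A$. This family therefore has hard-margin solution $w^\star/k$ and unique multiplier $\alpha/k$. We conclude that $\tau_tg_{i,t}\to\alpha_i/k$, and hence $R_t^k\sim\log\tau_t$.

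It follows that $\tau_{t+1}-\tau_t\sim\eta(\log\tau_t)^\kappa$, so the increments of $\tau_t/(\log\tau_t)^\kappa$ tend to $\eta$. Thus $\log\tau_t\sim s$ and $\tau_t\sim\eta ts^\kappa$. Set

$$
\phi_t=\frac{w_t}{s^{1/k}},\qquad q_{i,t}=k\eta ts^\kappa g_{i,t},\qquad z_{i,t}=\nabla f_i(\phi_t),\qquad y_t=\sum_{i\in A}q_{i,t}z_{i,t}-\phi_t.
$$

We have shown that $\phi_t\to w^\star$ and $q_{i,t}\to\alpha_i$ for $i\in A$, so $y_t\to0$. For $i\notin A$ we have $q_{i,t}=O(t^{-\delta})$ with some $\delta\in(0,1)$. By homogeneity, (1) reads

$$
\frac{w_{t+1}}{s^{1/k}}=\phi_t+\frac1{kts}\sum_iq_{i,t}z_{i,t}.
$$

Since $(s_t/s_{t+1})^{1/k}=1-1/(kts)+O(t^{-2})$, we obtain

$$
\phi_{t+1}-\phi_t=\frac{y_t}{kts}+O(t^{-1-\delta}). \tag{16}
$$

**Step 2: A reduction to Lemma 3.** Suppose that a sequence $(e_t)$ satisfies, for some constant $\sigma\ge0$,

$$
e_{t+1}=e_t-\frac1{kt}\sum_{i\in A}\big(\alpha_i\langle z_i,e_t\rangle+\zeta_{i,t}\big)z_{i,t}-\frac1{kts}\big((K-k\sigma I)e_t+\zeta'_t\big). \tag{17}
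$$

Assume that $|\zeta_{i,t}|,\|\zeta'_t\|\le\varepsilon_t(1+\|e_t\|)$, where $\varepsilon_t\downarrow0$ and

$$
\varepsilon_t\ge1/s+\|\phi_t-w^\star\|+ts\|\phi_{t+1}-\phi_t\|.
$$

The right-hand side tends to zero by Step 1.

Let $\Pi_t^\perp$ be the orthogonal projection onto $\{z_{i,t}:i\in A\}^\perp$. By linear independence,

$$
\Pi_t^\perp=\Pi^\perp+O(\varepsilon_t),\qquad\Pi_{t+1}^\perp-\Pi_t^\perp=O\big(\varepsilon_t/(ts)\big).
$$

Put $a_t=\Pi e_t$ and $b_t=\Pi^\perp\Pi_t^\perp e_t$. Then $e_t=a_t+b_t+O(\varepsilon_t\|e_t\|)$.

Applying $\Pi$ to (17) gives the first equation of (5). Applying $\Pi^\perp\Pi_t^\perp$ removes the sum over $A$ exactly. Replacing $\Pi_t^\perp e_{t+1}$ by $\Pi_{t+1}^\perp e_{t+1}$ then costs $O(\varepsilon_t(1+\|e_t\|)/(ts))$. For large $t$, the pair $(a_t,b_t)$ thus satisfies (5) with the operators $H$, $M-\sigma I$ and $C=\frac1k\Pi^\perp K|_S$, and with a constant multiple of $\varepsilon_t$.

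**Step 3: A rate for the iterates.** We show that, for some $\sigma\in(0,\frac12)$,

$$
\|y_t\|+\|\phi_t-w^\star\|+\max_{i\in A}|q_{i,t}-\alpha_i|=O(s^{-\sigma}). \tag{18}
$$

For $i\in A$, the definition of $q_{i,t}$ gives

$$
\log q_{i,t}=\log(k\eta)+s+\kappa\log s-sf_i(\phi_t)+\log(1-g_{i,t}). \tag{19}
$$

The left-hand side converges, so $f_i(\phi_t)=1+O(s^{-1/2})$. By (16), the increment of $f_i(w_t)=sf_i(\phi_t)$ is therefore

$$
\frac1t\Big(1+\frac1k\langle z_{i,t},y_t\rangle+O(s^{-1/2})\Big).
$$

Since $g_{i,t}=O(1/t)$, the last term of (19) has increment $O(t^{-2})$. Taking increments in (19) yields

$$
q_{i,t+1}-q_{i,t}=-\frac1{kt}\big(\alpha_i\langle z_i,y_t\rangle+o(\|y_t\|)+O(s^{-1/2})\big).
$$

Moreover,

$$
y_{t+1}-y_t=\sum_{i\in A}(q_{i,t+1}-q_{i,t})z_{i,t}-(K+o(1))(\phi_{t+1}-\phi_t).
$$

Choose $\sigma\in(0,\frac12)$ smaller than every positive eigenvalue of $M$. The last two equations and (16) show that $e_t=s^\sigma y_t$ satisfies (17) with some $\varepsilon_t\downarrow0$.

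It remains to control the component of $e_t$ in $N$. The Jacobian of $F$ in $(w,\lambda)$ at $(w^\star,\alpha)$ is the symmetric matrix

$$
F'=\begin{pmatrix}-K&Z^\top\\Z&0\end{pmatrix}.
$$

Its kernel consists of the pairs $(v,p)$ with $v\in N$ and $Kv=Z^\top p$, and so has dimension $m$. By Assumption 2(iii), this kernel is the tangent space at $\theta=0$ of the manifold $\mathcal Z=\{(W,\Lambda)(\theta,u):\theta\text{ small}\}$. In particular, $N$ is the range of $\partial_\theta W(0,u)$.

Let $\Delta_t$ be the difference between $(\phi_t,(q_{i,t})_{i\in A})$ and a nearest point of $\mathcal Z$. It is orthogonal to the tangent space at that point, and these tangent spaces converge to $\ker F'$. Hence $\|\Delta_t\|=O(\|F'\Delta_t\|)$. Since $F$ vanishes on $\mathcal Z$,

$$
\big(y_t,\,(f_i(\phi_t)-1)_{i\in A}\big)=F'\Delta_t+o(\|\Delta_t\|).
$$

This gives $\|\Delta_t\|=O(\|y_t\|+s^{-1/2})$. Let $P_N$ be the orthogonal projection onto $N$. Taking inner products with the elements of $\ker F'$, we find

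$$
P_Ny_t=o(\|y_t\|)+O(s^{-1/2}).
$$

In the notation of Step 2, it follows that $P_Nb_t=o(1+\|e_t\|)$. Put $b'_t=b_t-P_Nb_t$. Then $\|e_t\|\le2(1+\|a_t\|+\|b'_t\|)$ for large $t$. Since $P_N$ commutes with $M$, the pair $(a_t,b'_t)$ satisfies (5) with $M-\sigma I$ restricted to $S^\perp\cap N^\perp$, where it is positive definite.

By Lemma 3, $e_t$ is bounded, that is, $y_t=O(s^{-\sigma})$. Summing (16) from $t$ to infinity gives $\phi_t-w^\star=O(s^{-\sigma})$. Finally,

$$
\sum_{i\in A}(q_{i,t}-\alpha_i)z_i=y_t+O(\|\phi_t-w^\star\|),
$$

and linear independence completes the proof of (18).

**Step 4: The derivatives.** Let $V^0=\partial_uW(0,u)\dot u$ and $p=\partial_u\Lambda(0,u)\dot u$. Differentiating $F=0$ gives

$$
\langle z_i,V^0\rangle+\dot f_i(w^\star)=0\quad(i\in A),\qquad KV^0-\sum_{i\in A}\alpha_i\nabla\dot f_i(w^\star)=\sum_{i\in A}p_iz_i. \tag{20}
$$

For any solution of (4), put $V_t=v_t/s^{1/k}$. By homogeneity,

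$$
\begin{aligned}
V_{t+1}=\Big(\frac{s_t}{s_{t+1}}\Big)^{1/k}\Big[V_t&-\frac1{kt}\sum_iq_{i,t}(1-g_{i,t})\big(\langle z_{i,t},V_t\rangle+\dot f_i(\phi_t)\big)z_{i,t}\\
&+\frac1{kts}\sum_iq_{i,t}\big(\nabla^2f_i(\phi_t)V_t+\nabla\dot f_i(\phi_t)\big)\Big].
\end{aligned}
$$

Now let $e_t=V_t-V^0$. By (18), (20) and the $C^3$ assumption,

$$
e_{t+1}=e_t-\frac1{kt}\sum_{i\in A}\big(\alpha_i\langle z_i,e_t\rangle+\zeta_{i,t}\big)z_{i,t}-\frac1{kts}\Big(Ke_t+\sum_{i\in A}p_iz_{i,t}+\zeta'_t\Big),
$$

where the remainders are $O(s^{-\sigma})(1+\|e_t\|)$, uniformly over solutions. We absorb $p_i/s$ into $\zeta_{i,t}$. The result is (17) without the shift of $K$, and with $\varepsilon_t$ a constant multiple of $s^{-\sigma}$.

Since $\sum_t\varepsilon_t/(t\log t)<\infty$, Step 2 and Lemma 3 show that $e_t$ converges to a point of $N$. This proves (i).

For the truncated solution, $e_T=-V^0$. Then (6) gives, uniformly in $t\ge T$ as $T\to\infty$,

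$$
V_t=\Big[I-\Big(\frac Tt\Big)^H\Pi-\Big(\frac{\log T}{\log t}\Big)^M\Pi^\perp\Big]V^0+o(1).
$$

The bracket vanishes on $N$, so $V^0$ may be replaced by $J\dot u$. This proves (ii).

For (iii), homogeneity gives

$$
\frac{D[\psi(w_t,u)]\dot u}{s}=\langle\nabla\psi(\phi_t),V_t\rangle+\dot\psi(\phi_t)\to\langle\nabla\psi(w^\star),J\dot u\rangle+\dot\psi(w^\star).
$$

Because $\psi\circ W$ does not depend on $\theta$, the vector $\nabla\psi(w^\star)$ is orthogonal to $N$. We may therefore replace $J\dot u$ by $V^0$, and the limit equals $D\psi^\star(u)\dot u$. ∎
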